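# The Price of Inseparability: Sharp Rank Laws for Separable Operator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable operator networks (SepONet) replace the trunk of a DeepONet by products of univariate functions. They are universal approximators, but universality does not say how many products are needed when the variables of an equation do not separate. We determine this cost for strictly hyperbolic equations in $d$ space-time variables. At input bandwidth $N$, a DeepONet needs rank of order $N^{d-1}$. For every such equation with smooth coefficients, we construct a SepONet of rank $O(N^{d-2/3})$ that is stable: its branch outputs are bounded by a constant times the size of the input. We then prove that no stable SepONet does better once the Levi-Civita separability conditions fail at a single characteristic point. For analytic coefficients only the exponents $d-1$ and $d-2/3$ occur, and classical separation of variables decides between them. For example, for advection with speed $c(t,x)>0$ and inputs of smoothness $\sigma$, the optimal stable rank-$r$ error has order $r^{-\sigma}$ if $c(t,x)=c_1(t)c_2(x)$, and order $r^{-3\sigma/4}$ otherwise.

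## 1 Introduction

Operator learning approximates the map from the data of a partial differential equation (PDE) to its solution. A DeepONet (Lu et al., 2021) expands the solution in $r$ trunk functions, with coefficients supplied by a branch network. The SepONet of Yu et al. (2024) requires each trunk function to be a product of univariate factors, which makes physics-informed training much cheaper. Related architectures are due to Cho et al. (2023) and Mandl et al. (2025).

SepONet is modeled on separation of variables, yet it is intended for equations to which that method does not apply. Yu et al. prove universal approximation and report good accuracy on inseparable problems. They leave error bounds and scaling laws open. The underlying question is how much rank is lost by imposing a separable basis on an inseparable equation.

Existing lower bounds do not detect this loss. The spectral bounds of Lanthaler et al. (2022) depend only on the dimension of the trunk space, so they are the same for both architectures. Separability bounds for high-frequency Green's functions (Engquist and Zhao, 2018) concern two groups of variables, where singular values suffice. A SepONet involves at least three groups: the input, time and space.

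We answer the question for transport and wave equations, and for all other scalar strictly hyperbolic equations, with Cauchy data as input. The contributions are:

1. **A universal construction.** A stable SepONet needs at most $O(N^{1/3})$ times the rank of a DeepONet at bandwidth $N$. The exponent does not depend on the dimension, the order or the coefficients.
2. **A matching lower bound.** The factor $N^{1/3}$ is necessary for stable models whenever the conditions of Levi-Civita (1904) fail at one characteristic point. The trunk factors are arbitrary, and the branch may be nonlinear.
3. **A dichotomy and sharp rates.** For analytic coefficients the factor is of order either $1$ or $N^{1/3}$. We also obtain sharp rates on Sobolev balls, including for a class of semilinear wave equations.

The closest earlier mathematics concerns trilinear oscillatory integrals. Christ (2020) proved a power gain for curved planar three-webs, and Li (2013) and Xiao (2013) obtained the exponent $1/6$ in a model case. Pham (2026) used Fourier integral operators with folds to study expanding functions. For one-dimensional advection, our overlap estimate (Lemma 5) is essentially the estimate behind his bivariate theorem. We show that the Levi-Civita expressions produce a fold for general equations in every dimension, and we construct product expansions that attain the resulting bound.

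## 2 Preliminaries

### 2.1 Operator Learning for Hyperbolic Equations

Let $d\ge2$ and $y=(y_1,\dots,y_d)=(t,x)$. Put $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\Omega=[0,1]\times[0,2\pi]^{d-1}$. Consider

$$\mathcal Ls=\sum_{|\alpha|\le m}c_\alpha(y)\partial^\alpha s=0,\qquad \partial_t^ks(0,\cdot)=u_k\quad(0\le k<m). \tag{1}$$

The coefficients are real, smooth, periodic in $x$, and bounded with all derivatives. The coefficient of $\partial_t^m$ is $1$. With $\xi=(\tau,\xi')$, the principal symbol and the characteristic set are

$$p(y,\xi)=\sum_{|\alpha|=m}c_\alpha(y)\xi^\alpha,\qquad \Sigma=\{(y,\xi):\ \xi\neq0,\ p(y,\xi)=0\}.$$

We assume strict hyperbolicity: for $\xi'\ne0$, the roots of $p$ in $\tau$ are real and distinct.

The input $u=(u_0,\dots,u_{m-1})$ lies in the space $\mathcal H^\sigma$ with norm $\|u\|_\sigma^2=\sum_k\|u_k\|^2_{H^{\sigma-k}(\mathbb T^{d-1})}$. The operator to be learned is $Gu=s|_\Omega$. Let $\mathcal U_N\subset\mathcal H^0$ consist of the inputs whose components are trigonometric polynomials of degree at most $N$. Its dimension is $n\asymp N^{d-1}$, and $\Pi_N$ denotes the orthogonal projection onto it.

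### 2.2 DeepONet, SepONet and Stability

Both architectures have the form

$$\widehat G(u)=\sum_{k=1}^r\beta_k(u)\,\varphi_k .$$

For a DeepONet of rank $r$ we allow any $\varphi_k\in L^2(\Omega)$ and any measurable branch map $\beta$. For a SepONet each $\varphi_k$ must be a *product* $f_{k,1}(y_1)\cdots f_{k,d}(y_d)$.

**Definition 1.** For $\kappa\ge1$, a model is *$\kappa$-stable* if $\|\varphi_k\|_{L^2(\Omega)}\le1$ for all $k$ and

$$|\beta(u)-\beta(0)|_{\ell^2}\le\kappa\|u\|_0\quad\text{for all inputs }u.$$

Every model with normalized trunk functions and a $\kappa$-Lipschitz branch is $\kappa$-stable. The constant $\kappa$ is an operator version of the condition number of a separated representation (Beylkin and Mohlenkamp, 2005). Cohen et al. (2022) impose a similar requirement in their theory of stable approximation.

### 2.3 Separation of Variables

Let $H_j=p_{\xi_j}\partial_{y_j}-p_{y_j}\partial_{\xi_j}$ be the component of the Hamilton vector field in the $(y_j,\xi_j)$ plane. Note that $H_jp=0$. For $j\ne k$, let $q_{jk}$ be the Hessian of $p$ evaluated on $H_j$ and $H_k$:

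$$q_{jk}=p_{\xi_j}p_{\xi_k}p_{y_jy_k}-p_{\xi_j}p_{y_k}p_{y_j\xi_k}-p_{y_j}p_{\xi_k}p_{\xi_jy_k}+p_{y_j}p_{y_k}p_{\xi_j\xi_k}. \tag{2}$$

The *Levi-Civita conditions* require all $q_{jk}$ to vanish on $\Sigma$. They are the classical test for whether $p(y,\nabla S)=0$ has a complete family of solutions $S=\sum_jS_j(y_j)$ (Levi-Civita, 1904; Benenti et al., 2005). Multiplying $p$ by a nonvanishing function $g$ multiplies $q_{jk}|_\Sigma$ by $g^3$, so the conditions depend only on $\Sigma$.

Call $\rho\in\Sigma$ *regular* if, for each $j$, either $H_j(\rho)\ne0$ or $H_j$ vanishes identically on $\Sigma$ near $\rho$. If $p$ is real analytic, the irregular points form a closed null subset of $\Sigma$.

## 3 The Rank of Separable Operator Networks

### 3.1 Construction

We describe the idea here and give the proofs in Appendix A. Put $h=1/N$ and measure frequencies in units of $N$. A solution of frequency $N$ then concentrates near the hypersurface $\Sigma\subset\mathbb R^{2d}$.

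Cut phase space into cubes of side $\delta$. In each cube, $p$ agrees up to $O(\delta^2)$ with an affine function. An affine function is a sum of functions of the individual pairs $(y_j,\xi_j)$. A fractional Fourier transform in each variable therefore turns the local piece of the solution into a function concentrated near a hyperplane. We expand that function in piecewise tensor polynomials. Every step acts on one variable at a time and so preserves products.

### 3.2 Complexity Analysis

The curvature of $\Sigma$ forces a layer of thickness $\delta^2$, and localization forces a layer of thickness $h/\delta$. The number of products is therefore about $h^{-d}\max(\delta^2,h/\delta)$.

| Basis | Cube side $\delta$ | Number of products |
|---|---|---|
| Full tensor grid | $1$ | $N^{d}$ |
| Wave packets (Córdoba and Fefferman, 1978) | $h^{1/2}$ | $N^{d-1/2}$ |
| This paper | $h^{1/3}$ | $N^{d-2/3}$ |

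The balanced thickness $h^{2/3}$ is the Airy scale familiar from semiclassical Wigner functions (Berry, 1977).

### 3.3 Sharp Approximation Rates

Let $e^{\rm Deep}_r$ be the infimum of $\sup_{\|u\|_\sigma\le1}\|Gu-\widehat G(u)\|_{L^2(\Omega)}$ over all DeepONets of rank $r$. Let $e^{\rm Sep}_{r,\kappa}$ be the same infimum over $\kappa$-stable SepONets.

**Theorem 1 (Rates on Sobolev balls).** *Let $\sigma>0$. Then $e^{\rm Deep}_r\asymp r^{-\sigma/(d-1)}$, and there is a constant $\kappa_0$ such that the following hold.*

*(a) For every equation (1),*
$$e^{\rm Sep}_{r,\kappa_0}\lesssim r^{-\sigma/(d-2/3)}.$$

*(b) If some $q_{jk}$ is nonzero at some point of $\Sigma$ over $\Omega$, then for every $\kappa\ge1$,*
$$e^{\rm Sep}_{r,\kappa}\gtrsim(\kappa^2r)^{-\sigma/(d-2/3)}.$$

*(c) If, over a neighborhood of $\Omega$, the Levi-Civita conditions hold and every point of $\Sigma$ is regular, then*
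$$e^{\rm Sep}_{r,\kappa_0}\asymp r^{-\sigma/(d-1)}.$$

*The constants depend only on $\mathcal L$ and $\sigma$. The upper bounds are attained with linear branch maps.*

**Theorem 2 (Dichotomy).** *Suppose that $p$ is real analytic, and let $u$ be uniformly distributed on the unit sphere of $\mathcal U_N$. Let $r_N(\varepsilon,\kappa)$ be the least rank of a $\kappa$-stable SepONet with $\mathbb E\|Gu-\widehat G(u)\|^2_{L^2(\Omega)}\le\varepsilon^2$. Fix $\varepsilon>0$ sufficiently small and then $\kappa$ sufficiently large. As $N\to\infty$,*

$$r_N(\varepsilon,\kappa)\asymp\begin{cases}N^{d-1}&\text{if the Levi-Civita conditions hold},\\ N^{d-2/3}&\text{otherwise.}\end{cases}$$

*In both cases the least DeepONet rank has order $N^{d-1}$.*

**Corollary 1 (Semilinear waves).** *Let $m=2$, let $F$ be smooth with $F(0)=0$, and let $\sigma$ be an integer with $(d-1)/2<\sigma\le d-1$. The rates of Theorem 1 also hold for the solution operator of $\mathcal Ls=F(s)$ on a sufficiently small ball about $0$ in $\mathcal H^\sigma$.*

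*Proof.* All three results are proved in Appendix A.4. ∎

**Remark 1.** Part (b) holds with no assumption on the branch if the normalized trunk functions have Gram matrix at least $\kappa^{-2}I$. Orthogonal projection onto their span is the best possible branch, and it is $O(\kappa)$-stable.

**Remark 2.** Univariate networks with a Tauber–Wiener activation are dense in $L^2$ of an interval. The factors in our constructions can therefore be replaced by trunk networks without changing the rank or the rates.

**Remark 3.** The lower bounds concern what a model can represent, so they apply to both supervised and physics-informed training.

## 4 Results for Model Equations

### 4.1 Advection

For $s_t+c(t,x)s_x=0$ with $c>0$, formula (2) gives

$$q_{12}=\xi'\,(c\,c_{tx}-c_tc_x)=\xi'c^2\,\partial_t\partial_x\log c .$$

Every characteristic point is regular. If $c=c_1(t)c_2(x)$ on $\Omega$, we may extend it in the same form, and the optimal stable rate is $r^{-\sigma}$. For every other smooth positive speed the optimal stable rate is $r^{-3\sigma/4}$. An example is $c=2+\sin(x+t)$.

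### 4.2 Waves in a Heterogeneous Medium

For $s_{tt}=c(x)^2\Delta s$ we may use the symbol $c^{-2}\tau^2-|\xi'|^2$. The expressions $q_{1k}$, which involve time, vanish. For distinct spatial indices,

$$q_{jk}=4\tau^2\xi_j\xi_k\,\partial_{y_j}\partial_{y_k}(c^{-2}).$$

Theorem 1(b) therefore applies unless $c^{-2}$ is a sum of univariate functions.

| Inseparable equation | DeepONet error | Stable SepONet error |
|---|---|---|
| Advection, $1+1$ dimensions | $r^{-\sigma}$ | $r^{-3\sigma/4}$ |
| Wave, $2+1$ dimensions | $r^{-\sigma/2}$ | $r^{-3\sigma/7}$ |
| Wave, $3+1$ dimensions | $r^{-\sigma/3}$ | $r^{-3\sigma/10}$ |

In the range of Corollary 1, the last two rows also cover the sine-Gordon and cubic Klein–Gordon equations in such media.

## 5 Discussion

For analytic hyperbolic equations, a stable separable basis matches an unrestricted one exactly when the Hamilton–Jacobi equation separates in the chosen coordinates. When it does not, the loss is $N^{1/3}$, much less than the factor $N$ paid by a tensor grid. Formula (2) can be evaluated before training, for instance to compare coordinate systems.

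The results have three limitations. First, we count rank, not network weights or training steps. Second, the coefficients of the equation are fixed, and parabolic equations are not covered. Third, the lower bound uses stability. It shows that rank $O(N^{d-1})$ requires $\kappa\gtrsim N^{1/6}$, but it does not rule out such ill-conditioned models. For $d=2$, removing this hypothesis would amount to a superlinear rank lower bound for an explicit family of three-way tensors, which we do not prove.

## A Proofs of the Rank Laws

### A.1 Preliminaries and Auxiliary Results

We work with complex functions. The real part of a complex multiple of a product is a combination of $2^d$ real products, each of no larger norm. Returning to real models therefore changes $r$ and $\kappa$ only by constant factors.

**Semiclassical notation.** Let $h>0$ be small, let $D=-i\partial$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R^d)$. The operator $P=(h/i)^m\mathcal L$ has semiclassical principal symbol $p$. Strict hyperbolicity and Euler's identity give $dp\ne0$ wherever $\xi\ne0$. For Schwartz functions $v$, put

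$$\|v\|_{P,M}=\sum_{k=0}^M\|(P/h)^kv\|,\qquad \operatorname{Op}(b)v(y)=(2\pi h)^{-d}\iint e^{i(y-y')\cdot\xi/h}\,b(y',\xi)\,v(y')\,dy'd\xi .$$

An operator is *negligible* if its kernel is $O(h^\infty)$ in Schwartz space. A *cutoff* is $\operatorname{Op}(b_h)$ plus a negligible operator, where $b_h$ is bounded in $C^\infty$ and supported in a fixed compact subset of $\{\xi\neq0\}$. We call this set its support.

We use the standard symbol calculus (Zworski, 2012, Chapter 4). In particular, cutoffs are uniformly bounded on $L^2$. Products and adjoints of cutoffs are cutoffs, and so is $[P,B]/h$ for a cutoff $B$. Hence $\|Bv\|_{P,M}\lesssim\|v\|_{P,M}$.

**Energy estimates.** Let $U(t)$ map Cauchy data at time $0$ to Cauchy data at time $t$. For every real $\sigma$, both $U(t)$ and its inverse are bounded on $\mathcal H^\sigma$, locally uniformly in $t$ (Hörmander, 1985, §23.2). Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on an open set $\Omega'\supset\Omega$. The equation and interpolation give $\|\chi s\|_{H^\sigma(\mathbb R^d)}\lesssim\|u\|_\sigma$ for $\sigma\ge0$.

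**Theorem 3 (Melrose and Taylor, 1985; Pan and Sogge, 1990).** *Let $\Psi(z,z',\vartheta)$, with $z,z'\in\mathbb R^d$ and $\vartheta\in\mathbb R^k$, be a real nondegenerate phase. Suppose that on $\{\partial_\vartheta\Psi=0\}$ each of the maps $(z,\partial_z\Psi)$ and $(z',\partial_{z'}\Psi)$ is everywhere a local diffeomorphism or a Whitney fold. Then there are $C$ and $\ell$ such that, for amplitudes $a$ supported in a fixed compact set, the operator with kernel*
$$h^{-(d+k)/2}\int e^{i\Psi/h}a\,d\vartheta$$
*has $L^2$ norm at most $Ch^{-1/6}\|a\|_{C^\ell}$.*

The case $k=0$ is the form given by Pan and Sogge, and the general case reduces to it. Near any point of the Lagrangian manifold generated by $\Psi$, one variable from each conjugate pair can be chosen to give a coordinate system. Apply the corresponding partial Fourier transforms, which are unitary and preserve the fold conditions, and then use stationary phase. Dependence on finitely many derivatives of $a$ follows from the uniform boundedness principle.

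**Lemma 1.** *If $B$ is a cutoff supported over $\Omega'$, then $\|B\chi s\|_{P,M}\lesssim h^\sigma\|u\|_\sigma$ for all $M$ and all $\sigma\ge0$.*

*Proof.* Since $P\chi s=0$ on $\Omega'$, we have $(P/h)B\chi s=B'\chi s+O(h^\infty)\|u\|_0$ in Schwartz space, where $B'=[P,B]/h$ is a cutoff. Iterate this identity. A cutoff has norm $O(h^\sigma)$ from $H^\sigma$ to $L^2$, because its support avoids $\xi=0$. ∎

From now on, $\mathbb E$ refers to $u$ uniform on the unit sphere of $\mathcal U_N$. Thus $\mathbb Eu=0$, and $\mathbb E\|Tu\|^2=n^{-1}\|T\Pi_N\|^2_{\rm HS}$ for linear $T$.

For $a\in C_c^\infty(\mathbb R^d\times\mathbb R^{d-1})$, the operator $a(t,x,hD_x)$ sends $e^{ik\cdot x}$ to $a(t,x,hk)e^{ik\cdot x}$. Viewing it as a map $L^2(\mathbb T^{d-1})\to L^2(\mathbb R^{d-1})$, a Riemann sum gives

$$\int\|a(t,x,hD_x)\|_{\rm HS}^2\,dt=(2\pi h)^{1-d}\big(\|a\|_{L^2}^2+o(1)\big). \tag{3}$$

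**Lemma 2.** *Let $\rho_0\in\Sigma$. Let $b\in C_c^\infty(\{\xi\ne0\})$ equal $1$ near $\rho_0$ and be supported over the interior of $\Omega$. There are $\Lambda,c>0$ such that $\mathbb E\|\operatorname{Op}(b)Gu\|^2\ge c$ for $h=\Lambda/N$ and all large $N$.*

*Proof.* The operator $\operatorname{Op}(b)$ uses only values inside $\Omega$, so $\operatorname{Op}(b)Gu=\operatorname{Op}(b)\chi s$. Factor $p=\prod_k(\tau-\tau_k(y,\xi'))$, with $\rho_0$ on the sheet $\tau=\tau_1$. Take a nonzero bump function $a(y,\xi')$ with small support about the projection of $\rho_0$, and put

$$e=a\prod_{k\ge2}(\tau-\tau_k)=\sum_{k<m}e_k(y,\xi')\tau^k,\qquad \mathcal E=\sum_{k<m}e_k(y,hD_x)(hD_t)^k .$$

Then $e(1-b)=e'p$, where $e'=a(1-b)/(\tau-\tau_1)$ is smooth. Hence $\mathcal E-\mathcal E\operatorname{Op}(b)-\operatorname{Op}(e')P$ is $h$ times a semiclassical operator of order $m-1$. Apply this to $\chi s$. We have $\operatorname{Op}(e')P\chi s=0$, and the semiclassical Sobolev norms of $\chi s$ are $O_\Lambda(1)$. Therefore

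$$\|\mathcal Es\|\le C\|\operatorname{Op}(b)Gu\|+O_\Lambda(h). \tag{4}$$

Write $(\mathcal Es)(t)=\mathcal E_tU(t)u$, where $\mathcal E_t$ acts on Cauchy data. Since $e_{m-1}=a$ and $|\xi'|\asymp1$ on its support, (3) gives

$$\int\|\mathcal E_t\|^2_{{\rm HS}(\mathcal H^0,L^2)}\,dt\gtrsim h^{1-d},\qquad \int\|\mathcal E_t\|^2_{{\rm HS}(\mathcal H^{-1},L^2)}\,dt\lesssim h^{-1-d}.$$

Both bounds persist after composition with $U(t)$. Also, $I-\Pi_N$ has norm $O(1/N)$ from $\mathcal H^0$ to $\mathcal H^{-1}$. It follows that

$$\big(n\,\mathbb E\|\mathcal Es\|^2\big)^{1/2}\ge(c'-C/\Lambda)\,h^{(1-d)/2}.$$

Fix $\Lambda$ large and apply (4). ∎

### A.2 Product Expansions

**Lemma 3.** *Let $B$ be a cutoff, $M\ge1$ and $\gamma=d-2/3$. For $R\ge1$ and small $h$, there are $r\le C_MR^{2d+1}h^{-\gamma}$ products $\varphi_k$ with $\|\varphi_k\|\le1$, and a linear map $\beta:L^2\to\mathbb C^r$, such that*

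$$\Big\|Bv-\sum_k\beta_k(v)\varphi_k\Big\|\le C_M\,(R^{-M}+h^M)\,\|v\|_{P,M}.$$

*The norm of $\beta$ is bounded independently of $M$, $R$ and $h$.*

*Proof.* Put $\delta=h^{1/3}$ and $w=Bv$.

*Step 1: localization.* Choose a real $\zeta\in C_c^\infty(\mathbb R)$ with $\sum_{l\in\mathbb Z}\zeta(z-l)^2=1$. For $\nu\in\delta\mathbb Z^{2d}$, set

$$b_\nu(\rho)=\prod_{i=1}^{2d}\zeta\big((\rho_i-\nu_i)/\delta\big),\qquad S_\nu=\operatorname{Op}(b_\nu).$$

The operator $S_\nu$ is a multiplication followed by a Fourier multiplier, and it is a tensor product of univariate contractions. Plancherel's theorem gives $\sum_\nu S_\nu^*S_\nu=I$. Consequently

$$\Big\|\sum_\nu S_\nu^*g_\nu\Big\|^2\le\sum_\nu\|g_\nu\|^2 . \tag{5}$$

Let $K\subset\{\xi\ne0\}$ be a compact neighborhood of the support of $B$. By nonstationary phase, the indices $\nu\notin K$ contribute $O(h^\infty)\|v\|$ to $w$. We discard them.

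*Step 2: moment bounds.* Write $\hat\rho=(y,hD)$, and let $\ell_\nu$ be the first-order Taylor polynomial of $p$ at $\nu$. Define

$$Y_i=(\hat\rho_i-\nu_i)/\delta,\qquad L=\delta^{-2}\ell_\nu(\hat\rho),$$
$$\varepsilon_\nu^2=\|L^MS_\nu w\|^2+\sum_{i_1,\dots,i_M}\|Y_{i_1}\cdots Y_{i_M}S_\nu w\|^2 .$$

We claim that

$$\sum_{\nu\in K}\varepsilon_\nu^2\lesssim\|v\|_{P,M}^2 . \tag{6}$$

Call a family $(a_\nu)_{\nu\in K}$ *admissible* if $\operatorname{supp}a_\nu\subset\operatorname{supp}b_\nu$ and $|\partial^\alpha a_\nu|\le C_\alpha\delta^{-|\alpha|}$. The supports have bounded overlap and $\delta\ge h^{1/2}$. The Calderón–Vaillancourt theorem therefore bounds $\operatorname{Op}(\sum\pm a_\nu)$ uniformly in the signs. Averaging over the signs gives

$$\sum_\nu\|\operatorname{Op}(a_\nu)g\|^2\lesssim\|g\|^2 . \tag{7}$$

Integration by parts gives the exact identities

$$hD_j\operatorname{Op}(a)=\operatorname{Op}(\xi_ja),\qquad y_j\operatorname{Op}(a)=\operatorname{Op}(y_ja+ih\partial_{\xi_j}a),$$
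$$\operatorname{Op}(a)P=\operatorname{Op}\Big(pa+hg_0a+\sum_{1\le|\alpha|\le m}h^{|\alpha|}g_\alpha\partial_y^\alpha a\Big),$$

where the $g_\alpha$ are smooth in $(y,\xi,h)$. Thus left multiplication by $Y_i$ preserves admissibility.

If $(a_\nu)$ is admissible, then so is $\delta^{-2}(p-\ell_\nu)a_\nu$, by Taylor's theorem. So are $\delta^{-2}ha_\nu$ and $\delta^{-2}h^{|\alpha|}\partial^\alpha a_\nu$ for $|\alpha|\ge1$, because $h=\delta^3$. Hence

$$L\operatorname{Op}(a_\nu)=\operatorname{Op}(a_\nu)\,\delta^{-2}P+\operatorname{Op}(a'_\nu)$$

with $(a'_\nu)$ admissible. Iterating, and using (7) and $\delta^{-2}\le h^{-1}$, proves (6).

*Step 3: cubes far from $\Sigma$.* We have $p(\nu)/\delta=\delta L-dp(\nu)\cdot Y$, and $L$ is an affine function of the self-adjoint operator $dp(\nu)\cdot Y$. The spectral theorem gives $|p(\nu)/\delta|^M\|S_\nu w\|\lesssim\varepsilon_\nu$.

By (5) and (6), discarding all $\nu$ with $|p(\nu)|>R\delta$ costs $O(R^{-M})\|v\|_{P,M}$. Since $dp\ne0$ on $K$, only $O(R\delta^{1-2d})$ indices remain.

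*Step 4: the remaining cubes.* Let $\mathbf n_j=|(p_{y_j},p_{\xi_j})(\nu)|$, so that $|\mathbf n|\asymp1$. In each variable, a translation, a modulation and a dilation carry $(Y_j,Y_{d+j})$ to $(z_j,\delta D_{z_j})$. Here we use $h/\delta^2=\delta$. A fractional Fourier transform then rotates this pair through any chosen angle. We obtain a tensor product $U_\nu$ of univariate unitary operators with

$$U_\nu LU_\nu^*=\lambda+\mathbf n\cdot z/\delta,\qquad\lambda=p(\nu)/\delta^2 .$$

The function $f=U_\nu S_\nu w$ satisfies

$$\big\||z|^Mf\big\|+\big\|(\lambda+\mathbf n\cdot z/\delta)^Mf\big\|+\sum_{|\alpha|=M}\|(\delta\partial)^\alpha f\|\lesssim\varepsilon_\nu . \tag{8}$$

Tile $\mathbb R^d$ by cubes of side $\delta/R$, and keep those that meet the slab

$$\{z:\ |z|\le R,\ |\lambda+\mathbf n\cdot z/\delta|\le R\}.$$

There are $O(R^{2d}\delta^{1-d})$ of them. Let $Q_\nu$ be the orthogonal projection onto piecewise polynomials on these cubes, of degree less than $M$ in each variable. Its range has an orthonormal basis of Legendre products $\ell_{\nu,i}$.

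Then $\|f-Q_\nu f\|\lesssim R^{-M}\varepsilon_\nu$. Outside the retained cubes this follows from the first two terms of (8). On them it follows from the third term and the Bramble–Hilbert lemma.

Take $\varphi_{\nu,i}=S_\nu^*U_\nu^*\ell_{\nu,i}$ and $\beta_{\nu,i}(v)=\langle U_\nu S_\nu w,\ell_{\nu,i}\rangle$. The $\varphi_{\nu,i}$ are products of norm at most $1$, and $|\beta(v)|\le\|w\|$. The error bound follows from (5) and (6). The number of terms is

$$O_M\big(R\delta^{1-2d}\cdot R^{2d}\delta^{1-d}\big)=O_M\big(R^{2d+1}h^{2/3-d}\big).\qquad∎$$

**Lemma 4.** *Suppose that each point of $\Sigma$ in the support of $B$ is regular and has a neighborhood on which the Levi-Civita conditions hold. Then Lemma 3 holds with $\gamma=d-1$.*

*Proof.* Split $B$ by a finite partition of unity. A piece supported in $\{p\ne0\}$ equals $B'P^M$ modulo a negligible operator, with $B'$ a cutoff. It contributes $O(h^M)\|v\|_{P,M}$ and can be dropped. We may therefore assume that $B$ is supported close to a regular point $\rho_0=(y^0,\xi^0)$.

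Call $j$ *active* if $H_j(\rho_0)\ne0$. The time index $1$ is always active. A semiclassical Fourier transform in $y_j$ preserves products and norms, and it rotates the $(y_j,\xi_j)$ plane. After conjugating by such transforms, $P$ is pseudodifferential and $p_{\xi_j}(\rho_0)\ne0$ for all active $j$.

*Step 1: a separated phase.* This step is Levi-Civita's classical argument. Put $X_j=\partial_{y_j}+g_j\partial_{\xi_j}$, where $g_j=-p_{y_j}/p_{\xi_j}$ for active $j$ and $g_j=0$ otherwise. These fields are tangent to $\Sigma$ near $\rho_0$.

For distinct active indices, $X_jg_k=-q_{jk}/(p_{\xi_j}p_{\xi_k}^2)=0$ on $\Sigma$. If $j$ is inactive, then $\Sigma$ is locally invariant under translation in $y_j$. Since $g_k|_\Sigma$ is determined by the tangent spaces of $\Sigma$, we again have $X_jg_k=0$. Thus the $X_j$ commute on $\Sigma$.

By Frobenius' theorem, $\Sigma$ is locally foliated by graphs on which $\xi_j$ depends only on $y_j$. Write them as $\xi_j=\Xi_j(y_j,\eta)$, where $\eta$ is the value of $(\xi_2,\dots,\xi_d)$ at $y^0$. For $\omega=(E,\eta)\in\mathbb R^d$, define

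$$\Phi(y,\omega)=E\,(y_1-y_1^0)+\sum_j\int_{y_j^0}^{y_j}\Xi_j(z,\eta)\,dz .$$

Then $e^{i\Phi(\cdot,\omega)/h}$ is a product. Near the base point, $\det\Phi_{y\omega}\ne0$ and $p(y,\partial_y\Phi)=E\,e(y,\omega)$ with $e\ne0$.

*Step 2: expansion.* For amplitudes $a$ bounded in $C^\infty$ and supported near the base point, put

$$V_av(\omega)=(2\pi h)^{-d/2}\int e^{-i\Phi(y',\omega)/h}a(y',\omega;h)\,v(y')\,dy'.$$

These operators are uniformly bounded on $L^2$, since $\det\Phi_{y\omega}\ne0$. Let $\chi_1$ be a product bump function with small support, equal to $1$ near $y^0$. The parametrix construction for an elliptic Fourier integral operator gives an amplitude $a$ with

$$Bv=(2\pi h)^{-d/2}\chi_1\int e^{i\Phi(\cdot,\omega)/h}\,V_av(\omega)\,d\omega+O(h^\infty)\|v\|.$$

On small supports, $|\partial_\omega\Phi(y,\omega)-\partial_\omega\Phi(y',\omega)|\le1<2\pi$. By Poisson summation and nonstationary phase, we may replace the integral by $h^d\sum_{\omega\in h\mathbb Z^d}$ with negligible error. Hence $Bv=\sum_\omega\beta_\omega(v)\varphi_\omega+O(h^\infty)\|v\|$, where

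$$\varphi_\omega=(2\pi)^{-d/2}\chi_1e^{i\Phi(\cdot,\omega)/h},\qquad\beta_\omega(v)=h^{d/2}V_av(\omega).$$

We have $\|\varphi_\omega\|\le1$. Nonstationary phase gives $|\langle\varphi_\omega,\varphi_{\omega'}\rangle|\lesssim(1+|\omega-\omega'|/h)^{-d-1}$, so $\|\sum c_\omega\varphi_\omega\|\lesssim|c|_{\ell^2}$.

*Step 3: truncation.* Applying the transpose of $P$ to $e^{-i\Phi/h}a/e$ gives

$$(E/h)V_a=V_{a/e}\,(P/h)+V_{a'}$$

modulo a negligible operator, with $a'$ an amplitude of the same type. Also, $h\partial_\omega V_a$ has the same form as $V_a$. Combine these facts with the scaled Sobolev inequality

$$h^d\sum_{\omega\in h\mathbb Z^d}|g(\omega)|^2\lesssim\sum_{|\alpha|\le d}\|(h\partial)^\alpha g\|^2 .$$

For every $M\ge0$ we obtain $\sum_\omega(1+|E|/h)^{2M}|\beta_\omega(v)|^2\lesssim\|v\|_{P,M}^2$. The case $M=0$ bounds the norm of $\beta$. Keeping the $O(Rh^{1-d})$ terms with $|E|\le Rh$ proves the lemma. ∎

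### A.3 The Overlap of a Product with a Solution

**Lemma 5.** *Suppose that $q_{jk}(\rho_0)\ne0$ for some $\rho_0\in\Sigma$ and $j\ne k$. There are a neighborhood $O$ of $\rho_0$ and an integer $M$ such that, for every cutoff $B$ supported in $O$ and every product $\varphi\in L^2(\mathbb R^d)$,*

$$|\langle\varphi,Bv\rangle|\le C_B\,h^{1/6}\,\|\varphi\|\,\|v\|_{P,M}.$$

*Proof.* For $I\subset\{1,\dots,d\}$, put $Q_I=\sum_{i\in I,\,l\notin I}q_{il}$. Since

$$Q_{\{j\}}+Q_{\{k\}}-Q_{\{j,k\}}=2q_{jk},$$

some nonempty proper subset $I$ has $Q_I(\rho_0)\ne0$. Let $J$ be its complement, and write $\rho=(\rho_I,\rho_J)$.

*Step 1: two folds.* For $\rho\in\Sigma$, let $\rho(\mu)$ be its image under the Hamilton flow of $p$ at time $\mu$. Define maps from $\Sigma\times\mathbb R$ to $\mathbb R^{2d}$, near $(\rho_0,0)$, by

$$\pi(\rho,\mu)=(\rho_I(\mu),\rho_J(0)),\qquad\pi'(\rho,\mu)=(\rho_I(0),\rho_J(\mu)).$$

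Let $F(\mu,\mu')=p(\rho_I(\mu),\rho_J(\mu'))$. On the diagonal $\mu=\mu'$ we have $F=0$ and $F_\mu=\sum_{i\in I}H_ip=0$. Differentiating the second identity along the diagonal gives $F_{\mu\mu}=-F_{\mu\mu'}=-Q_I$ there. Therefore

$$p(\pi(\rho,\mu))=\mu^2e(\rho,\mu),\qquad e(\rho_0,0)=-\tfrac12Q_I(\rho_0)\ne0,$$

with $e$ smooth.

Complete $p$ to coordinates $(p,\zeta)$ near $\rho_0$. Since $\pi(\rho,0)=\rho$, the functions $\tilde\mu=\mu|e|^{1/2}$ and $\zeta\circ\pi$ are coordinates on $\Sigma\times\mathbb R$ near $(\rho_0,0)$. In these coordinates $\pi$ is $(\tilde\mu,\zeta)\mapsto(\pm\tilde\mu^2,\zeta)$, a Whitney fold. The same holds for $\pi'$, because $Q_J=Q_I$. Choose $O$ and $T>0$ so small that both normal forms are valid for $\rho\in\Sigma\cap O$ and $|\mu|\le T$.

*Step 2: reduction to a spectral window.* Let $A$ be the Weyl quantization of a real compactly supported symbol equal to $p$ near all these trajectories. It is self-adjoint, and $AB=BP+hB'$ for a cutoff $B'$. Hence $\|(A/h)^kBv\|\lesssim\|v\|_{P,k}$.

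Take $g\ne0$ with $\hat g\in C_c^\infty(-T/2,T/2)$, and set $\theta=(1+z^2)^{-M}*|g|^2$. Then $\theta(z)\gtrsim(1+z^2)^{-M}$, and

$$\theta(z)=\int\tilde\theta(\mu)e^{-i\mu z}\,d\mu\quad\text{with }\tilde\theta\in C_c^{2M-2}(-T,T).$$

Let $B_1$ be a cutoff in $O$ whose symbol is $1$ near the support of $B$. Put $\mathcal K=B_1^*\theta(A/h)B_1$. Inserting $\theta(A/h)^{1/2}\theta(A/h)^{-1/2}$ and applying the Cauchy–Schwarz inequality gives

$$|\langle\varphi,Bv\rangle|\lesssim\langle\mathcal K\varphi,\varphi\rangle^{1/2}\|v\|_{P,M}+O(h^\infty)\|\varphi\|\|v\|.$$

It remains to show that $\langle\mathcal K\varphi,\varphi\rangle\lesssim h^{1/3}\|\varphi\|^2$.

*Step 3: partial transposition.* For small $T$, the parametrix for $e^{-i\mu A/h}$ (Zworski, 2012, §10.2) gives, up to a negligible kernel,

$$\mathcal K(y,y')=h^{-d}\iint e^{i(S(\mu,y,\eta)-y'\cdot\eta)/h}\,\tilde\theta(\mu)\,a(\mu,y,y',\eta;h)\,d\eta\,d\mu .$$

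Here $\partial_\mu S+p(y,\partial_yS)=0$, $S(0,y,\eta)=y\cdot\eta$, and $a$ is bounded in $C_c^\infty$. The phase has $d+1$ integration variables and is nondegenerate because $dp\ne0$. It generates the relation $\{(\rho(\mu),\rho):\rho\in\Sigma\}$.

Let $\mathcal K^\Gamma$ be the operator with the same kernel, but with output variables $(y_I,y'_J)$ and input variables $(y'_I,y_J)$. This is the partial transpose of Peres (1996). Writing $\varphi=f_I\otimes f_J$, we have

$$\langle\mathcal K\varphi,\varphi\rangle=\big\langle\mathcal K^\Gamma(f_I\otimes\bar f_J),\,f_I\otimes\bar f_J\big\rangle\le\|\mathcal K^\Gamma\|\,\|\varphi\|^2 .$$

Negligible kernels remain negligible under this regrouping. Up to signs of frequency coordinates, the two maps in Theorem 3 for $\mathcal K^\Gamma$ are $\pi$ and $\pi'$. Choose $M$ with $2M-2\ge\ell$, where $\ell$ is the integer in that theorem. Since $h^{-d}=h^{1/2}h^{-(2d+1)/2}$, the theorem gives

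$$\|\mathcal K^\Gamma\|\lesssim h^{1/2-1/6}=h^{1/3}.\qquad∎$$

### A.4 Proofs of the Main Results

**Upper bounds in Theorem 1.** The model $G\Pi_N$ has rank $O(N^{d-1})$ and error $O(N^{-\sigma})$. This gives the DeepONet upper bound.

For SepONet, let $\gamma=d-2/3$ in case (a) and $\gamma=d-1$ in case (c). Choose $\chi_0\in C_c^\infty(\Omega')$ equal to $1$ on $\Omega$. In case (c), take its support inside the neighborhood in the hypothesis. Let $\psi_0$ be a bump function equal to $1$ on $|\xi|\le1$ and supported in $|\xi|\le2$, and put $\psi(\xi)=\psi_0(\xi)-\psi_0(2\xi)$.

Let $N=2^J$, $j_0=\lceil J/4\rceil$ and $\|u\|_\sigma\le1$. In $L^2(\Omega)$,

$$s=v_{\rm low}+\sum_{j_0<j\le J}v_j+O(N^{-\sigma}),\qquad v_{\rm low}=\chi_0\psi_0(2^{-j_0}D)\chi s,\quad v_j=\chi_0\psi(2^{-j}D)\chi s .$$

For every $l$ we have $\|v_{\rm low}\|_{H^l}\lesssim N^{l/4}$. Expand $v_{\rm low}$ in a Fourier series on a box containing $\operatorname{supp}\chi_0$, and truncate at degree $N^{1/2}$. This uses $O(N^{d/2})=O(N^{d-1})$ orthonormal products, with error $O(N^{-l/4})$. Take $l\ge4\sigma$.

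To each $v_j$ apply Lemma 3 or Lemma 4 with

$$h=2^{-j},\qquad R_j=(N2^{-j})^{1/(2d+2)},\qquad M>(2d+2)\sigma .$$

Use a cutoff $B$ with a fixed symbol equal to $1$ near $\operatorname{supp}\chi_0\times\operatorname{supp}\psi$, so that $Bv_j=v_j+O(h^\infty)$. Lemma 1 gives $\|v_j\|_{P,M}\lesssim2^{-j\sigma}$. Since $\gamma\ge1$, the total rank and the total error are bounded by geometric sums:

$$\sum_jR_j^{2d+1}2^{j\gamma}\lesssim N^\gamma,\qquad\sum_j2^{-j\sigma}\big(R_j^{-M}+2^{-jM}\big)\lesssim N^{-\sigma}.$$

The branch is linear, and

$$|\beta(u)|^2\lesssim\|v_{\rm low}\|^2+\sum_j\|v_j\|^2\lesssim\|\chi s\|^2\lesssim\|u\|_0^2 .$$

Taking $N\asymp r^{1/\gamma}$ proves the upper bounds in (a) and (c).

**Upper bounds in Theorem 2.** On $\mathcal U_N$ we have $\|u\|_1\lesssim N\|u\|_0$. The linear model just constructed, with $\sigma=1$ and bandwidth $CN/\varepsilon$, gives $r_N\lesssim N^{d-2/3}$.

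Now suppose that the Levi-Civita conditions hold. Put $h=1/N$ and fix a small $\varepsilon'>0$. Consider the points $(y,\xi')$ with $y\in\operatorname{supp}\chi_0$ and $|\xi'|\le2/\varepsilon'$ for which either $\xi'=0$ or some $(y,\tau,\xi')\in\Sigma$ is irregular. They form a compact null set. Choose $a\in C_c^\infty(\Omega'\times\mathbb R^{d-1})$ equal to $1$ near this set, with $\|a\|_{L^2}\le\varepsilon'$.

By (3) and the energy estimates, for large $N$,

$$\mathbb E\|a(y,hD_x)\chi s\|^2\lesssim\varepsilon'^2,\qquad\|(1-\psi_0(\varepsilon'hD))\chi s\|\lesssim\varepsilon',$$

with constants independent of $\varepsilon'$. Thus $s=B\chi s$ on $\Omega$ up to root-mean-square error $O(\varepsilon')$, where

$$B=\chi_0\,\psi_0(\varepsilon'hD)\,\big(1-a(y,hD_x)\big).$$

This cutoff satisfies the hypotheses of Lemma 4. Apply that lemma to $v=B_1\chi s$, where $B_1$ is a cutoff over $\Omega'$ with symbol $1$ near the support of $B$. Lemma 1 bounds $\|v\|_{P,M}$. Choosing $\varepsilon'$ small and then $R$ large gives error at most $\varepsilon$ and rank $O_\varepsilon(N^{d-1})$. The stability constant is independent of $N$.

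**Lower bounds in Theorems 1 and 2.** Choose $\rho_0\in\Sigma$ over the interior of $\Omega$. In the inseparable case, choose it with some $q_{jk}(\rho_0)\ne0$. This is possible by continuity in Theorem 1 and by analytic continuation in Theorem 2.

Let $B=\operatorname{Op}(b)$ and $h=\Lambda/N$ be as in Lemma 2, so that $\mathbb E\|BGu\|^2\ge c$. In the inseparable case, take $b$ supported in the set $O$ of Lemma 5. Suppose that a model of rank $r$ satisfies

$$\mathbb E\|Gu-\widehat G(u)\|^2_{L^2(\Omega)}\le\varepsilon_0^2, \tag{9}$$

where $\varepsilon_0$ is a sufficiently small constant.

The projection of $BGu$ onto the span of $B\varphi_1,\dots,B\varphi_r$ has mean square at most $Cr/n$. Hence $c\le C\varepsilon_0^2+Cr/n$, and every model satisfying (9) has

$$r\gtrsim N^{d-1}. \tag{10}$$

Now let the model be a $\kappa$-stable SepONet, in the inseparable case. The function $w(u)=B^*BGu$ is linear in $u$ and supported in $\Omega$. Since $\Omega$ is a box, each $\varphi_k$ remains a product when extended by zero.

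Apply Lemma 5 to the cutoff $B^*B$ and to $v=B_1\chi s$, with $B_1$ chosen as above for the present $B$. Together with Lemma 1, this gives $|\langle\varphi_k,w(u)\rangle|\lesssim h^{1/6}\|u\|_0$ for all $u$. By linearity,

$$\mathbb E|\langle\varphi_k,w(u)\rangle|^2\lesssim h^{1/3}/n .$$

Since $\mathbb Ew(u)=0$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}c\le\mathbb E\langle Gu,w(u)\rangle&=\mathbb E\langle Gu-\widehat G(u),w(u)\rangle+\mathbb E\sum_k\big(\beta_k(u)-\beta_k(0)\big)\langle\varphi_k,w(u)\rangle\\&\le C\varepsilon_0+C\kappa\,\big(rh^{1/3}/n\big)^{1/2}.\end{aligned}$$

Therefore

$$\kappa^2r\gtrsim nh^{-1/3}\asymp N^{d-2/3}. \tag{11}$$

Inequalities (10) and (11) complete the proof of Theorem 2.

For Theorem 1, let a model have worst-case error $e$ on the unit ball of $\mathcal H^\sigma$. Put $\lambda=c_1N^{-\sigma}$, with $c_1$ so small that $\|\lambda u\|_\sigma\le1$ on the unit sphere of $\mathcal U_N$. The model $u\mapsto\widehat G(\lambda u)/\lambda$ has the same rank and the same stability constant. It satisfies (9) if $e\le\varepsilon_0\lambda$.

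Take $N$ to be a large constant multiple of $r^{1/(d-1)}$, or of $(\kappa^2r)^{1/(d-2/3)}$ in case (b). Then (10), respectively (11), fails. So $e>\varepsilon_0c_1N^{-\sigma}$, which completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** Move $F'(0)s$ into $\mathcal L$, which leaves $p$ unchanged. Then $F(s)=O(s^2)$. Let $\mathcal G$ be the nonlinear solution operator.

Since $\sigma>(d-1)/2$, the usual contraction argument gives a solution on $[0,1]$ for small $\|u\|_\sigma$, with $\|s\|_{L^\infty}+\|s\|_{H^\sigma(\Omega)}\lesssim\|u\|_\sigma$. The difference $z=\mathcal G(u)-Gu$ solves $\mathcal Lz=F(s)$ with zero Cauchy data. Moser's composition estimate, the energy estimates and the equation give

$$\|z\|_{H^{\sigma+1}(\Omega)}\lesssim1,\qquad\|z\|_{L^2(\Omega)}\lesssim\|u\|_\sigma\|u\|_0 . \tag{12}$$

For the upper bounds, approximate $Gu$ as before, and project $z$ orthogonally onto $O(r)$ piecewise Legendre products. The added error is $O(r^{-(\sigma+1)/d})$, which is $O(r^{-\sigma/(d-1)})$ because $\sigma\le d-1$. The second bound in (12) preserves stability.

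For the lower bounds, take $\lambda=c_1N^{-\sigma}$ as above. By (12), $\|\mathcal G(\lambda u)/\lambda-Gu\|_{L^2(\Omega)}\le Cc_1\le\varepsilon_0/2$ on the unit sphere of $\mathcal U_N$, once $c_1$ is small. A model for $\mathcal G$ with error at most $\varepsilon_0\lambda/2$ therefore rescales to one satisfying (9), and the previous argument applies. ∎
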